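# Costs make single-source k-splittable flows harder to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-source flows in which every commodity uses at most $k$ paths, for fixed $k\ge2$, and no demand exceeds any capacity. Without costs, congestion $1+1/k$ can be achieved efficiently, and we show that this is optimal unless P = NP. Our main result is that the problem with costs is strictly harder: for some $\delta=\delta(k)>0$, it is NP-hard to achieve congestion $1+1/k+\delta$ together with cost at most $1+\delta$ times the optimum. We also show that the multiplicative error in the rounding theorem of Salazar and Skutella has the right order, given its additive term.

*Keywords:* Hardness of approximation, Network flow, Unsplittable flow, $k$-splittable flow

## 1. Introduction

The subject of this paper is the following problem, based on a model of Baier, Köhler, and Skutella [1].

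**Single-source $k$-splittable min-cost flow problem.**

*Given:* A digraph $G=(V,E)$ with capacities $u\ge 0$ and costs $c\ge0$ on the arcs, a source $s$, and commodities $i=1,\dots,p$ with sinks $t_i$ and demands $d_i$.

*Task:* Distribute each demand $d_i$ over at most $k$ paths from $s$ to $t_i$, so that the resulting flow $y$ satisfies $y\le u$ and $c(y)=\sum_e c_ey_e$ is minimal.

The case $k=1$ is Kleinberg's unsplittable flow problem [2]. We write $d_{\max}=\max_i d_i$. All statements about approximation refer to instances with the *no-bottleneck condition*

$$d_{\max}\le u_e\quad\text{for all }e\in E. \tag{1}$$

A flow has *congestion* at most $\alpha$ if $y\le\alpha u$. An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and, on every feasible instance, returns a $k$-splittable flow of congestion at most $\alpha$ and cost at most $\beta$ times the optimum.

Dinitz, Garg, and Goemans [3] turn any flow $x$ that meets the demands into an unsplittable flow $y\le x+d_{\max}$ in polynomial time. If each commodity is first cut into $k$ equal parts, this gives a $k$-splittable flow $y\le x+d_{\max}/k$, and hence congestion $1+1/k$. Goemans conjectured that the rounding in [3] can be done without increasing the cost. An algorithmic proof would have given a $(1+1/k,1)$-approximation for every $k$. Following work of Skutella [4] and Kolliopoulos [5], Salazar and Skutella come close to this.

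**Theorem 1** ([6]). *Every flow $x$ that meets the demands can be turned, in polynomial time, into a $k$-splittable flow $y$ with $c(y)\le c(x)$ and*
$$y_e\le\Bigl(1+\frac1{2k-1}\Bigr)x_e+\frac{d_{\max}}k\quad\text{for all }e\in E.$$

The result is a $(1+\frac1k+\frac1{2k-1},1)$-approximation. More recently, Kumar and Swamy [7] obtained 2-splittable flows with $y\le x+d_{\max}$ and $c(y)\le c(x)$.

Goemans' conjecture was refuted by Rybin in 2026; see [8]. A counterexample of this kind limits only those algorithms that are measured against a fractional flow. It leaves open whether a $(1+1/k,1)$-approximation can be reached by other means. The hardness results we know do not decide this either. Erlebach and Hall [9] exclude a $(2-\varepsilon,1)$-approximation for $k=1$, which stops short of the bound in question. The hard single-commodity instances in [1] violate (1).

*Our contribution.* For every $k\geq 2$, we show that no such algorithm exists unless P = NP.

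**Theorem 2.** *For every $k\ge2$ there is a $\delta>0$ with the following property. Given an instance satisfying (1) and a number $L$, it is NP-hard to distinguish between these cases:*

*(i) Some $k$-splittable flow obeys the capacities and costs at most $L$.*

*(ii) Every $k$-splittable flow of congestion at most $1+\frac1k+\delta$ costs more than $(1+\delta)L$.*

*This holds for acyclic digraphs with costs in $\{0,1,2\}$. In particular, there is no $(1+\frac1k+\delta,\,1+\delta)$-approximation algorithm unless P = NP.*

The next theorem shows that the extra $\delta$ is caused by the cost requirement. If costs are ignored, or may grow by a sufficiently large constant factor, the threshold is exactly $1+1/k$.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon>0$ be fixed, and assume (1).*

*(i) It is NP-hard to find a $k$-splittable flow of congestion at most $1+\frac1k-\varepsilon$, even if an unsplittable flow obeying the capacities exists.*

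*(ii) There is a $(1+\frac1k+\varepsilon,\ 3+\frac{40}{k\varepsilon})$-approximation algorithm.*

Part (ii) follows quickly from [3] and [7]. Our last result needs no complexity assumption. It says that the term $1/(2k-1)$ in Theorem 1 is optimal up to a constant factor.

**Theorem 4.** *For every $k\ge2$ there are an instance and a flow $x$ meeting its demands such that every $k$-splittable flow $y$ with*
$$y_e\le\Bigl(1+\frac1{25k}\Bigr)x_e+\frac{d_{\max}}k\quad\text{for all }e\in E \tag{2}$$
*has $c(y)>c(x)$.*

The constant $\delta$ in Theorem 2 is very small, and we do not determine the best congestion attainable at optimal cost. Our proof needs $k\ge2$. It does not decide whether unsplittable flows admit a $(2,1)$-approximation.

The proof of Theorem 2 uses two devices.

- A *sieve* lets a commodity split its demand freely if a given formula is satisfiable. Otherwise it forces a commodity of demand $d_{\max}$ into $k$ almost equal parts. The sieve uses monochromatic cliques, as in the reduction of Chekuri and Khanna [10] for vector scheduling.
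- A *meter* charges in proportion to the flow it supplies when splitting is free. When the parts are almost equal, it charges per path, so a path that is slightly underfilled pays too much. The layout of the meter is modeled on Rybin's example.

A second encoding of the formula then forces many underfilled paths through meters.

## 2. Proof of Theorem 2

Fix $k\ge2$. Our instances have $d_{\max}=k$. Unless stated otherwise, an arc has cost 0 and unlimited capacity (the total demand will do). Several commodities may share a sink.

We use two known results. Both are gap reductions from satisfiability.

- **Zuckerman [11].** For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^{\varepsilon}$ from those of chromatic number at least $n^{1-\varepsilon}$.
- **Feige [12].** Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least a $\gamma$-fraction of the clauses.

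The first lemma provides the sieve.

**Lemma 1.** *Fix an integer $r\ge2$. From a Boolean formula $\psi$ one can construct in polynomial time an acyclic network with source $s$, a node $o$ without outgoing arcs, zero costs, capacities at least $k$, and commodities of demand at most $k$, such that:*

*(i) If $\psi$ is satisfiable, these commodities can be routed unsplittably within the capacities, leaving an $s$-$o$-path with free capacity $k$.*

*(ii) If $\psi$ is unsatisfiable, consider any path flow of congestion at most $\alpha$ that serves these commodities and sends further flow to $o$. Then each $s$-$o$-path carries at most $(\alpha-1)k+k/r$.*

**Proof.** Apply Zuckerman's reduction with $\varepsilon=1/(3r)$ to get a graph $\Gamma$ on $\{1,\dots,n\}$, and put $q=\lfloor n^\varepsilon\rfloor$. If $\psi$ is satisfiable, $\Gamma$ has a proper $q$-coloring.

If $\psi$ is unsatisfiable, we claim that every assignment of $q$ colors has a monochromatic $r$-clique. By the Ramsey bound $R(r,t)\le t^{r-1}$, a graph on $N$ vertices without an $r$-clique has an independent set of size $\lfloor N^{1/r}\rfloor$. Removing such sets repeatedly colors it properly with $O(N^{1-1/r})$ colors. So an assignment without a monochromatic $r$-clique gives $\chi(\Gamma)=O(n^{1-2\varepsilon})$, which is impossible for large $n$. If $n$ is below a constant, we decide $\psi$ by computing $\chi(\Gamma)$, and use $q=1$ with a single vertex or an $r$-clique.

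The network has nodes $s=v_0,v_1,\dots,v_n=o$ and the following parts.

- For each vertex $i$ and color $j$, there is a path $P_{ij}$ from $v_{i-1}$ to $v_i$. For each $r$-clique $Q\ni i$, it contains a *test arc* of capacity $k$ labeled $(Q,j)$. Test arcs have their own end nodes.
- The tail of each test arc is reached from $s$ by $r$ *feeders*. A feeder is a path of two arcs. Its first arc has capacity $k$, and its middle node is the sink of a commodity of demand $k-k/r$.
- For each label $(Q,j)$, there is a node entered from the heads of the $r$ test arcs with this label. It is the sink of $r(r-1)$ commodities of demand $k/r$.

For (i), reserve the $s$-$o$-path given by a proper coloring. It contains at most one test arc of each label. Route the commodities of that label through $r-1$ test arcs off the reserved path, one commodity per feeder.

For (ii), let an $s$-$o$-path carry $f$ units. If it begins with a feeder, then $f+k-k/r\le\alpha k$. Otherwise it assigns a color to every vertex, and so contains all $r$ test arcs of some label. These arcs also carry the $(r-1)k$ units demanded by that label. Hence $rf+(r-1)k\le r\alpha k$. Both inequalities give the claimed bound. $\square$

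We next build a network with source $o$, called the *core*. Put
$$h=\frac1{40(k+2)},$$
and let $0<\tau\le h/k$ be a small rational number, to be fixed at the end. From now on, constants hidden in $O(\cdot)$ depend only on $k$, and not on $\tau$.

The core has *full* commodities of demand $k$, *short* commodities of demand $k-h$, and small commodities called *pads*. It is assembled from three kinds of elements.

- A *gate* is an arc of capacity $k+3/5$.
- A *cable* of width $w$ consists of $w$ parallel paths of two arcs. On each path, the first arc has capacity $k$ and the middle node is the sink of a pad. The pads have demand $1/10$ in a *loose* cable and $2k^2\tau$ in a *tight* cable.
- A *reservoir* of price $\pi$ is a node without outgoing arcs that is the sink of $M$ full commodities. One of its incoming arcs is a *bypass* from $o$ of cost $\pi$. The constant $M=M(k)$ is chosen in Lemma 4.

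A *piece* is a flow-carrying path of a full or short commodity. Call a $k$-splittable flow in the core *sifted* if each of its paths carries at most $1+\tau$ and its congestion is at most $1+(1+\tau)/k$.

**Lemma 2.** *In a sifted flow, every full or short commodity has exactly $k$ pieces. Moreover:*

*(i) A gate is used by at most $k+1$ pieces.*

*(ii) A loose cable of width $w$ is used by at most $wk$ pieces.*

*(iii) A tight cable of width $w$ is used by at most $wk$ pieces of full commodities.*

**Proof.** Any $k-1$ paths carry at most $k-1+k\tau<k-h$ together. This proves the first claim. It also shows that every piece of a full commodity carries at least $1-k\tau$, and that every piece carries at least $1-2h$. Consequently, any $j\le k+2$ pieces carry at least $j-1/20$.

Since $k\ge2$, the load of a gate is at most
$$k+\tfrac35+\tfrac{13}{10}(1+\tau)<k+2-\tfrac1{20}.$$
This gives (i).

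An arc of capacity $k$ has load at most $k+1+\tau$. In a loose cable, $k+1$ pieces and the pad would amount to at least $k+1+1/20$. In a tight cable, $k+1$ pieces of full commodities and the pad would amount to at least
$$(k+1)(1-k\tau)+2k^2\tau\ge k+1+2\tau.$$
This gives (ii) and (iii). $\square$

A *meter* has nodes $a_1,\dots,a_4$, a reservoir $R$ of price 1, and a reservoir $R'$ of price 2. Besides the two bypasses, it has the following connections:

- a loose cable of width 3 from $o$ to $a_1$;
- tight cables of width 2 from $a_1$ to $a_2$ and from $a_4$ to $R'$;
- a gate $(a_2,a_3)$;
- arcs $(a_2,R)$ and $(a_3,a_4)$, and an arc $(a_1,a_4)$ of cost 1.

Flow enters a meter only from $o$ and leaves it only at its *outlet* $a_3$. A piece that enters the meter and avoids the bypasses takes one of four routes.

| Route | Nodes |
|---|---|
| 0 | $o,a_1,a_2,a_3$, then out of the meter |
| 1 | $o,a_1,a_2,R$ |
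| 2 | $o,a_1,a_2,a_3,a_4,R'$ |
| 3 | $o,a_1,a_4,R'$ |

Let $f_j$ be the total flow of the pieces on route $j$. Apart from the flow of pads, the cost incurred in the meter is
$$(Mk-f_1)+2(Mk-f_2-f_3)+f_3=3Mk-(f_1+2f_2+f_3). \tag{3}$$
Put $C_0=3Mk-4k$.

**Observation 1.** Let $0\le f_0\le1/4$ and set
$$f_1=k-\tfrac35,\qquad f_2=k+\tfrac35-f_0,\qquad f_3=k-\tfrac35+f_0 .$$
The gate then carries $k+3/5$, and each tight cable carries $2k$. The loose cable carries less than $3k$, including its pads. Thus the capacities are obeyed if the pads of tight cables are ignored. By (3), the cost is $C_0+f_0$.

So a meter can supply flow at price 1 per unit. In a sifted flow, the price is 1 per piece.

**Lemma 3.** *If $n_0$ pieces of a sifted flow leave a meter at its outlet, the cost incurred in the meter is at least $C_0+n_0-4k\tau$.*

**Proof.** Let $n_j$ be the number of pieces on route $j$. We claim that
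$$n_1+2n_2+n_3\le4k-n_0. \tag{4}$$
The pieces on routes 1, 2 and 3 belong to full commodities. The tight cables therefore give $n_1+n_2\le2k$ and $n_2+n_3\le2k$. Their sum is (4) when $n_0=0$.

The loose cable and the gate give
$$n_0+n_1+n_2+n_3\le3k\quad\text{and}\quad n_0+n_2\le k+1.$$
Adding these yields $n_1+2n_2+n_3\le4k+1-2n_0$, which implies (4) when $n_0\ge1$.

The lemma follows from (3), (4) and $f_j\le(1+\tau)n_j$. $\square$

We can now describe the core. Let $\varphi$ be the formula that Feige's reduction produces from $\psi$, and let $m$ be its number of clauses.

Each clause has a short commodity with its own sink. There are $3k$ internally disjoint paths from $o$ to this sink, called *lanes*, $k$ for each literal of the clause. The first arc of every lane has cost 1.

A *clash* is a pair of lanes whose literals are complementary. For each clash, do the following.

1. Insert $5k$ gates in series into each of its two lanes. Every gate has its own end nodes.
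2. For each of these $10k$ gates, create $4k+3$ meters and add an arc from each of their outlets to the tail of the gate.
3. Add arcs from the heads of the $10k$ gates to a new node. From this node, lead a tight cable of width $10k+1$ to a new reservoir of price 2.

The core is acyclic. Since every variable occurs five times, there are $O(m)$ clashes and $O(m)$ meters. Put $W=10k^2+k$, $C_1=2Mk-W$, and
$$B=C_0\cdot(\text{number of meters})+C_1\cdot(\text{number of clashes})+m(k-h).$$

**Lemma 4.** *If $\varphi$ is satisfiable and $\tau$ is small enough in terms of $k$, the core has a $k$-splittable flow that obeys the capacities and costs at most $B+O(\tau m)$.*

**Proof.** We ignore the pads of tight cables at first. Fix a satisfying assignment and choose a true literal in each clause. Divide the short commodity of the clause equally among the $k$ lanes of this literal. This costs $m(k-h)$.

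In each clash, at most one lane is used, and it carries less than 1. The gates of the clash therefore have total free capacity at least
$$10k\bigl(k+\tfrac35\bigr)-5k=W.$$
Send $W$ units to the reservoir of the clash, each unit passing through one meter, one of these gates, and the cable. Every such gate has $4k+3$ meters, so no meter has to supply more than $1/4$. Operate all meters as in Observation 1, and meet the remaining demand of all reservoirs through their bypasses.

Beyond $C_0$ per meter, each clash costs $W+2(Mk-W)=C_1$. The total cost is thus $B$.

Now we make room for the pads of tight cables. Those of a meter are routed inside that meter. Those of a clash are routed through one of its gates and one meter of that gate. No arc is used by more than $10k+5$ of them, so they add a load of at most
$$\sigma=(10k+5)\cdot2k^2\tau.$$
Multiply the flow on all paths to reservoirs, except the bypasses, by $1-\sigma$, and move the difference to the bypasses. Each arc of finite capacity has capacity at least 2, and at most 1 unit of its load is not scaled. Hence it now has free capacity at least $\sigma$, and the pads fit. The cost grows by $O(\tau m)$.

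It remains to count paths. The flow to a given reservoir lies in a subnetwork whose size depends only on $k$. Choose $M$ to be at least the number of paths from $o$ to the reservoir in any such subnetwork. Each of these paths, except the bypass, goes through a cable and so carries at most $k$. Give each of them to a different commodity of the reservoir, and complete all demands through the bypass. Then every full commodity uses at most $2\le k$ paths. $\square$

**Lemma 5.** *If every assignment violates at least $\gamma m$ clauses of $\varphi$, every sifted flow costs at least $B+h\gamma m-O(\tau m)$.*

**Proof.** A piece that meets a lane beyond $o$ either begins with the first arc of that lane or comes from exactly one meter. In the first case, define its *charge* to be its flow. In the second case, let its charge be 1. The charge is always at least the flow minus $\tau$.

By Lemma 3, the total cost is at least the sum of three terms: $C_0-4k\tau$ for each meter, all charges, and the bypass costs of the clash reservoirs.

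Call a clause *served* if one of its pieces begins with the first arc of a lane, and *select* one such lane. A path that leaves a lane cannot reach the sink of a clause. So the selected lane belongs to this clause, and the piece traverses all of it.

The pieces of any clause have total charge at least $k-h-k\tau$. If the clause is not served, all its $k$ pieces come from meters, and their total charge is $k$.

Next consider a clash, and let $N$ pieces with total flow $F$ reach its reservoir through the cable. Then $F\le(1+\tau)N$, and $N\le W$ by Lemma 2(iii). The charges of these pieces and the bypass cost add up to at least
$$F-\tau N+2(Mk-F)\ge C_1+(W-N)-2\tau W.$$
Suppose both lanes of the clash are selected. Then each of its $10k$ gates is used by a piece of a short commodity and, by Lemma 2(i), by at most $k$ other pieces. Each of the $N$ pieces uses one of these gates. Hence $N\le10k^2$, that is, $W-N\ge k$.

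Let $U$ be the number of unserved clauses and $Z$ the number of clashes with both lanes selected. We have shown that the cost is at least
$$B+hU+kZ-O(\tau m).$$
Discard the unserved clauses and one clause from each of these $Z$ clashes. No two of the remaining clauses have selected complementary literals, so they can be satisfied simultaneously. Therefore $U+Z\ge\gamma m$. $\square$

To finish the reduction, let $K=K(k)$ bound the constants in the error terms of Lemmas 4 and 5. Fix $\tau$ small enough for these lemmas and such that $4K\tau\le h\gamma$. Put
$$r=\lceil2k/\tau\rceil\quad\text{and}\quad L=B+K\tau m.$$
For every commodity of the core, take a copy of the sieve for $\psi$. Identify the sources $s$ of all copies, and identify their nodes $o$ with the source of the core. The resulting instance is acyclic, has polynomial size, satisfies (1), and has costs in $\{0,1,2\}$.

If $\psi$ is satisfiable, Lemma 1(i) lets each commodity of the core reach $o$ along a single path in its own sieve. From there it continues as in Lemma 4. This is case (i) of the theorem.

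If $\psi$ is unsatisfiable, consider a $k$-splittable flow of congestion at most $1+1/k+\delta$, where $\delta\le\tau/(2k)$. By Lemma 1(ii), each path through $o$ carries at most $1+k\delta+k/r\le1+\tau$. The flow in the core is thus sifted, and by Lemma 5 it costs at least $L+h\gamma m/2$. Since $L=O(m)$, this exceeds $(1+\delta)L$ for a sufficiently small constant $\delta>0$. This is case (ii), and Theorem 2 is proved.

## 3. Proof of Theorem 3

For (i), take the sieve with $r>1/\varepsilon$ and add a commodity of demand $k$ with sink $o$. If $\psi$ is satisfiable, an unsplittable flow obeys the capacities. In any $k$-splittable flow, some path of the new commodity carries at least 1. So if $\psi$ is unsatisfiable, Lemma 1(ii) shows that the congestion is at least $1+1/k-1/r$.

For (ii) we use two polynomial-time procedures of Kumar and Swamy. Both take an acyclic flow $x$ whose largest demand is $D$.

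- [7, Theorem 1.1] gives an unsplittable flow $y\le x+4D$ with $c(y)\le3c(x)$.
- If all demands are at least $D/2$, then [7, Lemma 3.1] gives a flow $\hat x\le x+D$ for the same demands with $c(\hat x)\le c(x)$ and $D\sum_{e:\hat x_e>0}c_e\le4c(x)$.

Compute an acyclic minimum cost flow $x\le u$, and put $\Delta=\varepsilon d_{\max}/5$. By path decomposition, write $x=x'+x''$, where $x'$ serves the demands of size at most $\Delta$ and $x''$ serves the others. Round $x'$ with the first procedure.

Cut each remaining demand $d_i$ into $\lceil d_i/\Delta\rceil$ equal parts. These lie in $(\Delta/2,\Delta]$, so the second procedure applies to $x''$. It yields $\hat x\le x''+\Delta$ with $c(\hat x)\le c(x'')$ and
$$\sum_{e:\hat x_e>0}c_e\le8c(x'')/\Delta.$$
Now cut the same demands into $k$ equal parts instead, and apply [3] to $\hat x$ within its support. This adds at most $d_{\max}/k$ to each arc of the support, and hence at most $\frac{40}{k\varepsilon}c(x'')$ to the cost.

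The sum of the two rounded flows is $k$-splittable and has the claimed cost. It is bounded by $x+5\Delta+d_{\max}/k$, which is at most $(1+\frac1k+\varepsilon)u$ by (1). $\square$

## 4. Proof of Theorem 4

Take $3k$ meters with $M=1$, in which each cable and the gate are replaced by single arcs and there are no pads. Join their outlets to the sink of one commodity of demand $k-1/4$. Connect $s$ to $o$ by a large number of parallel arcs.

Put $\rho=1/(25k)$. The flow $x$ is spread equally over the parallel arcs. In each meter it has
$$f_0=\frac{k-1/4}{3k},\qquad f_1=\tfrac13-\rho,\qquad f_2=\tfrac23-f_0,\qquad f_3=\tfrac13-\rho+f_0,$$
and the bypasses carry the remaining demand. Thus $x$ is at most $5/3$ on $(o,a_1)$, equals $2/3$ on $(a_2,a_3)$, and equals $1-\rho$ on $(a_1,a_2)$ and $(a_4,R')$. By (3),
$$c(x)=3k\,(3k-2+2\rho+f_0)=3k(3k-2)+k-\tfrac1{100}.$$

Let $y$ be a $k$-splittable flow satisfying (2). Each of its paths carries at most $1+\tau$, where $\tau$ tends to 0 as the number of parallel arcs grows. For small $\tau$, every commodity then has exactly $k$ pieces, and pieces of full commodities carry at least $1-k\tau$. Only one commodity has demand below $k$, so any $j\le3$ pieces carry at least $j-1/4-3k\tau$.

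By (2) and $\rho\le1/25$, the load is below $2.74$ on $(o,a_1)$ and below $1.7$ on $(a_2,a_3)$. It is at most $2-\rho^2$ on $(a_1,a_2)$ and on $(a_4,R')$. For small $\tau$, the piece counts in each meter therefore satisfy
$$n_0+n_1+n_2+n_3\le2,\qquad n_0+n_2\le1,\qquad n_1+n_2\le1,\qquad n_2+n_3\le1.$$
Add the first two inequalities if $n_0\ge1$, and the last two if $n_0=0$. Either way, $n_1+2n_2+n_3\le2-n_0$.

By (3), the meter costs at least $3k-2+n_0-2\tau$. The values $n_0$ sum to $k$ over all meters, so
$$c(y)\ge3k(3k-2)+k-6k\tau.$$
This exceeds $c(x)$ once $\tau<1/(600k)$. $\square$
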